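# Calibrated Generative Activations: An Õ(1/N) Rate without an Error Floor for Asynchronous Split Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous Split Federated Learning (SFL), fast clients supply most of the activations that reach the server, which biases the server-side model. GAS (Yang and Liu 2024) counters this with activations drawn from fitted Gaussians. Its bound on the squared server-side gradient decays as $N^{-1/2}$ in the number $N$ of uploaded activations and stops at a constant floor. Variance reduction attains $N^{-2/3}$, which is optimal for stochastic first-order methods. We show that a suitably chosen generator surpasses both rates. We propose Calibrated Generative Activations (CGA), in which the server builds its generator in logarithmically many information-bottleneck steps and then trains on generated activations only. For every smooth nonconvex objective with gradient variance at most $\sigma^2$, CGA attains $\tilde{\mathcal O}(\sigma^2(1+D)/N_{\rm eff})$. Here $N_{\rm eff}$ is the sample size adjusted for client speeds, and $D$ is the Rényi divergence of the activations from a reference generator. One can always take $D$ to be at most the bit length of a labeled activation. The bound has no floor and does not depend on model dimension, delays or gradient dissimilarity. Its dependence on $N_{\rm eff}$ is optimal up to logarithms. The guarantee counts uploads and places no limit on server computation.

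## Introduction

SFL (Thapa et al. 2022) cuts a network in two. Clients evaluate the lower part and upload its activations, and a server trains the upper part on them. When clients run at different speeds, the stream seen by the server no longer represents the training objective.

GAS (Yang and Liu 2024) buffers this stream and pads it with generated activations. Its main theorem treats each part of the model with the other part fixed. For the server-side part, where the generator acts, it states

$$
\frac1{ET}\sum_{t,e}\mathbb E\|\nabla F(\mathbf w_s^{t,e})\|^2\le \mathcal O\Big(\frac{\Delta}{ET\eta}+\frac{\eta\sigma^2}{BQ_s+\widehat B}+\kappa_1^2\Big). \tag{1}
$$

Here $\Delta$ is the initial gap and $\eta$ is the learning rate. Each of the $ET$ updates uses $BQ_s$ real and $\widehat B$ generated activations.

This guarantee has two limitations. First, the dissimilarity $\kappa_1^2$ between the training gradient and the true gradient is an assumed constant. The accompanying lemma argues that generation does not increase it, but gives no decay. Second, for fixed batch sizes the other terms balance at $N^{-1/2}$, where $N=ETBQ_s$. Plain SGD has the same exponent.

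There is room to do better, because a labeled activation determines the sample loss at *every* server-side model. The obstacle is overfitting. The server chooses its model after seeing the generator, so training can move to the places where the generator is wrong. We construct a generator that remains accurate at the model trained on it. Our contributions are the following:

- We propose CGA and prove a bound of the form (1) in which $\kappa_1^2$ is replaced by $\tilde{\mathcal O}(\sigma^2(1+D)/N_{\rm eff})$. The other terms can be made negligible without further uploads.
- We prove a contraction lemma. Each fresh batch halves, up to a negligible error, the part of the remaining uncertainty that training could exploit.
- We show that $\sigma^2/N_{\rm eff}$ is unavoidable for every profile of client speeds.

To our knowledge, this is the first $\tilde{\mathcal O}(1/N)$ stationarity bound for general smooth nonconvex losses that is free of the model dimension and logarithmic in the size of the data domain.

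## Related Works

### Split Federated Learning

Gaussian feature generation was used for classifier calibration by Luo et al. (2021) and for asynchronous SFL by GAS. Later SFL analyses also retain bias terms. The bound for CoASFL (Cheng et al. 2026) contains gradient deviations for both model parts, and BESplit (Xie, Lyu, and Huang 2026) converges to a neighborhood determined by label skew.

### Asynchronous Federated Learning

FedBuff (Nguyen et al. 2022) introduced buffered aggregation. Malenia SGD (Tyurin and Richtárik 2023) and Ringleader ASGD (Maranjyan and Richtárik 2025) remove participation bias at the rate $N^{-1/2}$. Under mean-square smoothness, variance reduction gives $N^{-2/3}$ (Fang et al. 2018; Cutkosky and Orabona 2019), and it has been extended to workers of unequal speed (Tovmasyan, Maranjyan, and Richtárik 2026). Arjevani et al. (2023) prove both exponents optimal for stochastic first-order oracles. Their lower bounds do not cover a server that knows the loss and evaluates it on generated data.

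### Sample Reuse

With full access to the sample losses, Foster et al. (2019) obtain $\tilde{\mathcal O}(\sigma^2/N)$ for convex losses. For general nonconvex losses, uniform convergence gives $1/N$ with a factor of the model dimension (Mei, Bai, and Montanari 2018).

The closest line of work is adaptive data analysis. Private multiplicative weights (Hardt and Rothblum 2010) maintains a synthetic distribution and answers adaptive scalar queries with squared error of order $N^{-2/3}$ (Bassily et al. 2016). This exponent is tight for sample-accurate mechanisms when the analyst knows the distribution (Lyu and Talwar 2024). Elder (2016) proposed a Bayesian version in which the analyst has no such knowledge, and showed that the ordinary posterior mean can still fail. We adopt his viewpoint, with training on a known loss in the role of the analyst.

Our tools have the following sources:

- The objective we optimize is the information bottleneck (Witsenhausen and Wyner 1975; Tishby, Pereira, and Bialek 1999).
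- The passage from strong data processing to maximal correlation is classical (Ahlswede and Gács 1976; Anantharam et al. 2013).
- Bounding overfitting by mutual information follows Russo and Zou (2016), Xu and Raginsky (2017), and Bu, Zou, and Veeravalli (2020).
- Decomposing a measure into concentrated pieces at small entropy cost appears in Austin (2018) and Eldan (2020).

Our addition is to reach such a decomposition *from samples*, with an error that decreases geometrically in the number of batches.

## Proposed Method

This section fixes the setting, outlines CGA and then specifies its generator.

### Preliminaries

As in (1), the client-side model is fixed, and $\mathbf w\in\mathbb R^d$ denotes the server-side model. A *record* is an activation together with its label. Records are transmitted with finite precision, so they lie in a finite set $\mathcal A$. The server knows the loss $f(\mathbf w;a)$ for every $a\in\mathcal A$.

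Client $k\in\{1,\dots,K\}$ draws records independently from an unknown distribution $P_k$, and different clients are independent. Write $P=(P_1,\dots,P_K)$. For known weights $p_k>0$ summing to one, the objective is

$$
F_P(\mathbf w)=\sum_kp_kF_k(\mathbf w),\qquad F_k(\mathbf w)=\mathbb E_{a\sim P_k}f(\mathbf w;a).
$$

The server receives the first $N_k$ records of client $k$, with arbitrary delays and arbitrary interleaving across clients. Set

$$
N=\sum_kN_k,\qquad N_{\rm eff}=\Big(\sum_k\frac{p_k^2}{N_k}\Big)^{-1}\le N .
$$

Let $\gamma,\Delta,\sigma>0$ and $D\ge0$ be the known constants in Assumptions 1–3 below, and let $\mathcal P$ be the set of all $P$ satisfying those assumptions. CGA uses

$$
L=\big\lceil\log_2\big(2N^2(1+\gamma\Delta/\sigma^2)\big)\big\rceil,\qquad R=D+2L,\qquad \Gamma=8(L+1)^2(R+2),
$$

$$
n_k=\Big\lfloor \frac{N_k}{L+1}\Big\rfloor,\qquad n=\sum_kn_k,\qquad \pi_k=\frac{n_k}{n},\qquad \lambda=\frac{2(R+2)}{n}.
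$$

Information is measured in nats.

### Overall Structure

CGA has five steps. Technical Appendix A gives pseudocode.

- **Design.** The server fixes a finite set $\mathcal P_0\subseteq\mathcal P$ and draws a prior $\mu$ on it from a finite list of priors. Technical Appendix D specifies these choices, which do not depend on the records. The final guarantee holds for every fixed $P\in\mathcal P$.
- **Buffering.** The server forms disjoint batches $S_1,\dots,S_{L+1}$. Each contains $n_k$ consecutive records of client $k$, tagged with $k$.
- **Calibration.** From $S_1,\dots,S_L$ it builds one generator $\widehat P_k$ per client.
- **Server-side update.** Starting at $\mathbf w^0$, it runs $M$ SGD steps with learning rate $\eta$ on $\widehat F=F_{\widehat P}$. Each step generates $\lceil p_k\widehat B\rceil$ records from $\widehat P_k$ and gives their mean gradient weight $p_k$. The candidate $\widetilde{\mathbf w}$ is chosen uniformly from $\mathbf w^0,\dots,\mathbf w^{M-1}$.
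- **Validation.** It estimates $\nabla F_P$ at $\widetilde{\mathbf w}$ and at $\mathbf w^0$ by the $p_k$-weighted client means on $S_{L+1}$. The output $\widehat{\mathbf w}$ is the point whose estimate has the smaller norm.

### Calibrated Generative Activations

For the construction, regard $P$ as a draw from $\mu$. We use three notions.

- A *summary* $Z$ is a finitely valued random variable, jointly distributed with $P$.
- A *refinement* $W$ of $Z$ is a finitely valued random variable drawn from a kernel given $(P,Z)$.
- The *probe* $X=(k,a)$ is a hypothetical fresh record. Given $P$, it has law $\pi_kP_k(a)$ and is independent of all other variables.

For a price $\beta\ge0$, define the *gain* of a refinement and the *excess* of a summary by

$$
\mathcal G_\beta(W|Z)=I(X;W|Z)-\beta\, I(P;W|Z),\qquad \mathcal E_\beta(Z)=\max_W\mathcal G_\beta(W|Z).
$$

The maximum exists (Technical Appendix B), and a constant $W$ shows that it is nonnegative. Positive excess means that a little more information about $P$ would noticeably change the prediction of $X$.

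The server cannot draw a maximizing refinement, because it does not know $P$. It imitates one by posterior sampling. Let $Z_0$ be constant.

- **Imitation.** For $r=1,\dots,L$, let $W_r$ maximize $\mathcal G_{r\lambda}(\cdot|Z_{r-1})$, with $S_r$ independent of $(Z_{r-1},W_r)$ given $P$. The server draws $W_r'$ from the conditional law of $W_r$ given $(S_r,Z_{r-1})$. It sets $Z_r=(Z_{r-1},W_r')$ and discards $S_r$.
- **Completion.** Let $W_*$ maximize $\mathcal G_{(L+1)\lambda}(\cdot|Z_L)$. Using no further data, the server draws $W_*'$ from the conditional law of $W_*$ given $Z_L$. If $(Z_L,W_*')=(z,w)$, the generators are
$$
\widehat P_k=\mathbb E[P_k\mid Z_L=z,\ W_*=w]. \tag{2}
$$

Once the maximizers are fixed, all these conditional laws are determined by $\mu$. If the server meets a conditioning event of probability zero under $\mu$, it sets $\widetilde{\mathbf w}=\mathbf w^0$.

## Theoretical Analysis

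We make three assumptions.

**Assumption 1 (Smoothness).** Each $f(\cdot;a)$ is differentiable, $\nabla F_P$ is $\gamma$-Lipschitz, and $F_P(\mathbf w^0)-\inf F_P\le\Delta$.

**Assumption 2 (Bounded Gradient Variance).** For all $k$ and $\mathbf w$,
$$\mathbb E_{a\sim P_k}\|\nabla f(\mathbf w;a)-\nabla F_k(\mathbf w)\|^2\le\sigma^2.$$

**Assumption 3 (Reference Generator).** There are known distributions $Q_k$ with full support on $\mathcal A$ such that, for all $k$,
$$\sum_a P_k(a)^2/Q_k(a)\le e^D.$$

Assumptions 1 and 2 are those of GAS, with smoothness required only of the overall objective and variance stated per record. Assumption 3 excludes no distribution: for $m$-bit records it always holds with uniform $Q_k$ and $D=m\ln2$. A better reference, such as well-fitting discretized Gaussians, gives a smaller $D$. We do not assume bounded dissimilarity or bounded gradients.

Throughout, suppose that $N_k\ge\Gamma$ for all $k$. The first lemma shows that imitation removes excess geometrically while the price grows only linearly.

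**Lemma 1.** For every prior $\mu$ on $\mathcal P_0$, the numbers $e_r=\mathcal E_{r\lambda}(Z_r)$ satisfy $e_0\le D$ and

$$
e_r\le\tfrac12e_{r-1}+Re^{-L},\qquad r=1,\dots,L .
$$

Technical Appendix B gives the proof. The second lemma converts small excess into small gradient dissimilarity.

**Lemma 2.** For every prior $\mu$ on $\mathcal P_0$,
$$I(P;W_*|Z_L)\le\tfrac32N2^{-L}.$$
Moreover, let $\nu$ be the law of $P$ given any value of $(Z_L,W_*)$ of positive probability, and let $\widehat P$ be the corresponding generator (2). Then for every $\mathbf w\in\mathbb R^d$,

$$
\mathbb E_{P\sim\nu}\|\nabla F_P(\mathbf w)-\nabla\widehat F(\mathbf w)\|^2\le\frac{\Gamma\sigma^2}{N_{\rm eff}}, \tag{3}
$$

and $\nabla f(\mathbf w;a)$ has variance at most $2\sigma^2$ under each $\widehat P_k$.

Technical Appendix C gives the proof. Since (3) holds for every $\mathbf w$ *after* conditioning, it applies to a model trained on the generator. The first claim shows that $W_*$ carries almost no further information about $P$, so the server can substitute $W_*'$ for it. This leads to the main result.

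**Theorem 1.** Let $N_k\ge\Gamma$ for all $k$, let $M,\widehat B\ge1$ be integers, and let $0<\eta\le1/\gamma$. The design step can be chosen so that, for every $P$ satisfying Assumptions 1–3,

$$
\mathbb E\|\nabla F_P(\widehat{\mathbf w})\|^2\le\frac{8\Delta}{M\eta}+\frac{8\gamma\eta\sigma^2}{\widehat B}+\frac{5\Gamma\sigma^2}{N_{\rm eff}} . \tag{4}
$$

In particular, the choices $\eta=1/\gamma$, $M\ge\gamma\Delta N/\sigma^2$ and $\widehat B\ge N$ require no additional uploads and give

$$
\mathbb E\|\nabla F_P(\widehat{\mathbf w})\|^2\le\frac{6\Gamma\sigma^2}{N_{\rm eff}}=\mathcal O\Big(\frac{\sigma^2(D+L)L^2}{N_{\rm eff}}\Big). \tag{5}
$$

Technical Appendix D gives the proof. A standard two-point argument, in Technical Appendix E, supplies a lower bound.

**Proposition 1.** Suppose $D\ge\ln2$ and $N_{\rm eff}\ge\sigma^2/(32\gamma\Delta)$. There are a loss and reference distributions such that every procedure has $\mathbb E\|\nabla F_P(\widehat{\mathbf w})\|^2\ge\sigma^2/(24N_{\rm eff})$ for some $P\in\mathcal P$.

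**Comparison with GAS.** Give CGA the $N=ETBQ_s$ uploads used in (1). Let $s_k=N_k/N$ be the share of client $k$, and put $\chi=\sum_kp_k^2/s_k$. Then (5) reads

$$
\mathbb E\|\nabla F_P(\widehat{\mathbf w})\|^2=\tilde{\mathcal O}\Big(\frac{\chi\,\sigma^2(1+D)}{ETBQ_s}\Big).
$$

The rate $T^{-1/2}+\kappa_1^2$ becomes $\tilde{\mathcal O}(T^{-1})$. Stragglers enter through the factor $\chi$, which Proposition 1 shows is necessary.

**Comparison with other bounds.** The table lists leading terms for a single client.

| Method | Squared gradient norm | Further requirement |
|---|---|---|
| GAS | $N^{-1/2}+\kappa_1^2$ | bounded dissimilarity |
| SGD | $(\gamma\Delta\sigma^2/N)^{1/2}$ | none |
| Variance reduction | $(\gamma\Delta\sigma/N)^{2/3}$ | mean-square smoothness |
| Uniform convergence | $\tilde{\mathcal O}(d/N)$ | light tails, bounded domain |
| Empirical distribution, via $\chi^2$-divergence | $\sigma^22^m/N$ | $m$-bit records |
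| **CGA** | $\tilde{\mathcal O}(\sigma^2m/N)$ | $m$-bit records |

Up to constants, (5) is below the variance-reduced rate once $N\ge\Gamma^3\sigma^4/(\gamma\Delta)^2$, in every dimension $d$.

Uniform convergence cannot give (5), even when $d=K=1$ and $D=0$. Let $P_1=Q_1$ be uniform on $2N$ records. Let $f'(\cdot;a)$ be a sum of wide disjoint bumps, one for each set $A$ of $N$ records, with height $\sigma\mathbf 1[a\notin A]$. Every sample then has an empirical stationary point whose true gradient is $\sigma/2$.

**Client-side parameters.** The proof uses the split only to ensure that a record determines the sample loss as a function of $\mathbf w$. Theorem 1 therefore also holds for the client-side model, or for both parts jointly, whenever the records have this property for those parameters. An example is a record produced by a frozen encoder that precedes all trainable layers. Ordinary cut-layer activations need not have this property.

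## Conclusion

We showed that a calibrated generator removes the error floor from the server-side guarantee of GAS and yields the rate $\tilde{\mathcal O}(1/N_{\rm eff})$. The exponent is optimal, and the result holds for smooth nonconvex objectives in every model dimension.

**Limitations:** The result is information-theoretic. The design and calibration steps work with a very large set of distributions, and we offer neither an efficient implementation nor experiments. The theorem concerns CGA, not the unmodified GAS update. We do not know whether the factor $D$ can be reduced. When only ordinary cut-layer activations are available, we do not improve the client-side bound of GAS.

## Technical Appendix

### A. Pseudocode of the Proposed CGA

**Client $k$.** Draw $N_k$ samples, compute their records and upload them at any pace.

**Server.**

1. Draw the prior $\mu$ and let $Z_0$ be constant.
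2. For $r=1,\dots,L$, once $S_r$ is complete:
   - find a maximizer $W_r$ of $\mathcal G_{r\lambda}(\cdot|Z_{r-1})$;
   - draw $W_r'\sim\mathrm{Law}(W_r|S_r,Z_{r-1})$ and set $Z_r=(Z_{r-1},W_r')$.
3. Find a maximizer $W_*$ of $\mathcal G_{(L+1)\lambda}(\cdot|Z_L)$, draw $W_*'\sim\mathrm{Law}(W_*|Z_L)$, and form $\widehat P$ by (2).
4. Run $M$ SGD steps on generated records and select a random iterate $\widetilde{\mathbf w}$.
5. Return whichever of $\widetilde{\mathbf w}$ and $\mathbf w^0$ has the smaller estimated gradient norm on $S_{L+1}$.

### B. Proof of Lemma 1

All random variables here take finitely many values. We use the standard inequality

$$
\sum_\omega\big(\sqrt{\mathbb A(\omega)}-\sqrt{\mathbb B(\omega)}\big)^2\le\mathrm{KL}(\mathbb A\|\mathbb B). \tag{6}
$$

**Basic properties of the excess.** Fix a value of $Z$, with posterior $\nu$. Refinements correspond to decompositions $\nu=\sum_w\alpha_w\nu_w$ into probability measures. The gain is $\Phi(\nu)-\sum_w\alpha_w\Phi(\nu_w)$, where $\Phi(\nu)=H_\nu(X)-\beta H_\nu(P)$ and $H_\nu$ is entropy under $P\sim\nu$. The function $\Phi$ is continuous. By Carathéodory's theorem, $|\mathcal P_0|+1$ terms suffice, so the maximum is attained by compactness.

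If $W$ refines $Z$ and $V$ refines $(Z,W)$, then $(W,V)$ refines $Z$. The gains add by the chain rule, so

$$
\mathcal E_\beta(Z,W)\le\mathcal E_\beta(Z)-\mathcal G_\beta(W|Z). \tag{7}
$$

Put $Q(k,a)=\pi_kQ_k(a)$. Assumption 3 gives $\sum_x\Pr(X=x|P)^2/Q(x)\le e^D$. Hence, by Jensen's inequality,

$$
e_0\le I(X;P)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X|P)\,\|\,Q\big)\le D .
$$

Now fix $r$ and abbreviate $Z=Z_{r-1}$, $S=S_r$, $W=W_r$ and $W'=W_r'$. Averaging over $S$ shows that $W'$ is a refinement of $Z$. Define

$$
g=I(X;W|Z),\qquad g'=I(X;W'|Z),\qquad J=I(S;W'|P,Z).
$$

**Step 1: information cost of imitation.** By construction, $(S,Z,W')$ and $(S,Z,W)$ have the same law. Also, $W'$ is independent of $P$ given $(S,Z)$, and $W$ is independent of $S$ given $(P,Z)$. Therefore

$$
I(P;W'|Z)+J=I(S;W'|Z)=I(S;W|Z)\le I(P;W|Z). \tag{8}
$$

**Step 2: a record from the batch versus a fresh record.** Write $S=(X_1,\dots,X_n)$, and let $X^\circ$ be an entry with an independent uniform index. Set

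$$
\mathbb A=\mathrm{Law}(Z,W',X^\circ),\qquad \mathbb B=\mathrm{Law}(Z,W',X).
$$

Given $(P,Z,W)$, the variable $X^\circ$ has the law of the probe. Thus

$$
\mathbb A=\mathrm{Law}(Z,W,X^\circ)=\mathrm{Law}(Z,W,X). \tag{9}
$$

Given $(P,Z,W')$, the law of $X^\circ$ is the average over $i$ of $\mathrm{Law}(X_i|P,Z,W')$. The law of $X$ is the average of $\mathrm{Law}(X_i|P,Z)$. Data processing and joint convexity of KL give

$$
\mathrm{KL}(\mathbb A\|\mathbb B)\le\frac1n\sum_{i=1}^nI(X_i;W'|P,Z)\le\frac Jn . \tag{10}
$$

The last inequality holds because the $X_i$ are independent given $(P,Z)$.

The laws $\mathbb A$ and $\mathbb B$ have the same $(z,w)$-marginal and the same $(z,x)$-marginal. Let $u$ and $v$ be their respective densities with respect to

$$
\mathbb M(z,w,x)=\Pr(Z=z)\Pr(W=w|Z=z)\Pr(X=x|Z=z).
$$

With $\varphi(t)=t\ln t-t+1\ge0$, we have $g=\mathbb E_{\mathbb M}\varphi(u)$ and $g'=\mathbb E_{\mathbb M}\varphi(v)$.

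**Step 3: large density ratios.** By (9), $u=\Pr(x|z,w)/\Pr(x|z)$, where the conditional probabilities are those of $(Z,W,X)$. Cauchy–Schwarz gives

$$
\mathbb E_{\mathbb A}\sqrt u\le\Big(\mathbb E_{\mathbb A}\frac{\Pr(x|z,w)}{Q(x)}\Big)^{1/2}\Big(\mathbb E_{\mathbb A}\frac{Q(x)}{\Pr(x|z)}\Big)^{1/2}\le e^{D/2}.
$$

Indeed, the first expectation is at most $e^D$ by convexity, since $\Pr(\cdot|z,w)$ is a mixture of the laws $\Pr(\cdot|P)$. The second is at most one.

For $t>e^R\ge e^2$, we have $\varphi(t)\le t\ln t\le Re^{-R/2}t^{3/2}$. Consequently,

$$
\tau:=\mathbb E_{\mathbb M}\big[\varphi(u)\mathbf 1[u>e^R]\big]\le Re^{(D-R)/2}=Re^{-L}. \tag{11}
$$

**Step 4: moderate density ratios.** We claim that

$$
t\ln^2t\le\big(2+\max\{\ln t,0\}\big)\varphi(t),\qquad t>0 .
$$

For $t\le1$, the function $2\varphi(t)-t\ln^2t$ has derivative $-\ln^2t$ and vanishes at $1$, so it is nonnegative. For $t=e^y\ge1$, the right side minus the left side is $e^y(y-2)+y+2$. This function and its derivative vanish at $y=0$, and its second derivative is $ye^y\ge0$. The claim follows.

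For $s\ne0,1$, the squared derivative of $s\mapsto\sqrt{\varphi(s^2)}$ equals $t\ln^2t/\varphi(t)$ with $t=s^2$. This continuous map is therefore $\sqrt{R+2}$-Lipschitz on $[0,e^{R/2}]$. Whenever $u\le e^R$,

$$
\sqrt{\varphi(u)}\le\sqrt{\varphi(v)}+\sqrt{R+2}\,\big|\sqrt u-\sqrt v\big| .
$$

This includes the case $v>e^R$, because replacing $v$ by $e^R$ decreases both terms on the right. Minkowski's inequality in $L^2(\mathbb M)$, together with (6) and (10), yields

$$
\sqrt{g-\tau}\le\sqrt{g'}+\sqrt{(R+2)J/n}.
$$

Apply $(a+b)^2\le a^2/(1-\delta)+b^2/\delta$ with $\delta=1/(2r)$. Since $(R+2)/(\delta n)=r\lambda$, we obtain

$$
g'\ge g-\frac g{2r}-\tau-r\lambda J . \tag{12}
$$

**Step 5: contraction.** Combine (8) and (12). The terms in $J$ cancel, leaving

$$
\mathcal G_{r\lambda}(W'|Z)\ge\mathcal G_{r\lambda}(W|Z)-\frac g{2r}-\tau .
$$

Since $W$ is a maximizer, (7) gives $e_r\le g/(2r)+\tau$. The gain of $W$ is nonnegative, so $r\lambda I(P;W|Z)\le g$. Testing $W$ at the previous price gives

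$$
e_{r-1}\ge g-(r-1)\lambda I(P;W|Z)\ge g/r .
$$

Hence $e_r\le e_{r-1}/2+\tau$, and (11) finishes the proof. ∎

### C. Proof of Lemma 2

**Information in the last refinement.** Lemma 1 gives
$$e_L\le2^{-L}D+2Re^{-L}\le3R2^{-L}.$$
Put $\beta=(L+1)\lambda$. Then

$$
0\le\mathcal G_\beta(W_*|Z_L)\le e_L-\lambda I(P;W_*|Z_L).
$$

Thus $I(P;W_*|Z_L)\le e_L/\lambda\le\frac32N2^{-L}$.

**A variance inequality.** By (7), $\mathcal E_\beta(Z_L,W_*)=0$. Fix a value of $(Z_L,W_*)$ and work under its posterior $\nu$. A refinement may be taken constant at all other values, so every refinement $V$ under $\nu$ satisfies $I(X;V)\le\beta I(P;V)$.

Let $h(P)$ be real with mean zero. For small $t$, define $V\in\{\pm1\}$ by $\Pr(V=1|P)=(1+th(P))/2$. Taylor expansion gives

$$
I(P;V)=\tfrac{t^2}2\mathbb Eh^2+\mathcal O(t^4),\qquad I(X;V)=\tfrac{t^2}2\mathbb E\big(\mathbb E[h|X]\big)^2+\mathcal O(t^4).
$$

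Letting $t\to0$ shows that $\mathbb E(\mathbb E[h|X])^2\le\beta\,\mathbb Eh^2$.

For real $\xi(X)$ with mean zero, take $h=\mathbb E[\xi|P]$. Then
$$\mathbb Eh^2=\mathbb E\big[\xi\,\mathbb E[h|X]\big]\le\big(\beta\,\mathbb Eh^2\,\mathbb E\xi^2\big)^{1/2}.$$
Rearranging and summing over coordinates, every vector-valued $\xi(X)$ with mean zero satisfies

$$
\mathbb E\big\|\mathbb E[\xi|P]\big\|^2\le\beta\,\mathbb E\|\xi\|^2 . \tag{13}
$$

**Application to gradients.** Since $N_k\ge\Gamma$,

$$
n_k\ge\frac{N_k}{2(L+1)}\ge4(L+1)(R+2),\qquad\text{so}\qquad\pi_k\ge2\beta . \tag{14}
$$

Fix $\mathbf w$. Let $b_k=\mathbb E_\nu\nabla F_k(\mathbf w)$ and $V_k=\mathbb E_\nu\|\nabla F_k(\mathbf w)-b_k\|^2$. Under $\widehat P_k$, the gradient $\nabla f(\mathbf w;a)$ has mean $b_k$ and variance at most $\sigma^2+V_k$.

Apply (13) to $\xi(j,a)=\mathbf 1[j=k](\nabla f(\mathbf w;a)-b_k)$. This gives
$$\pi_k^2V_k\le\beta\pi_k(\sigma^2+V_k).$$
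By (14), $V_k\le\sigma^2$, which proves the variance claim.

Next apply (13) to $\xi(k,a)=(p_k/\pi_k)(\nabla f(\mathbf w;a)-b_k)$. Its conditional mean given $P$ is $\nabla F_P(\mathbf w)-\nabla\widehat F(\mathbf w)$. Therefore

$$
\mathbb E_\nu\|\nabla F_P(\mathbf w)-\nabla\widehat F(\mathbf w)\|^2\le2\beta\sigma^2\sum_k\frac{p_k^2}{\pi_k}=4(L+1)(R+2)\sigma^2\sum_k\frac{p_k^2}{n_k}\le\frac{\Gamma\sigma^2}{N_{\rm eff}} ,
$$

where the last step uses (14). ∎

### D. Proof of Theorem 1

Set

$$
\rho=\sqrt{2\gamma\Delta},\qquad \psi_P(\mathbf w)=\min\{\|\nabla F_P(\mathbf w)\|,\rho\},\qquad U=\frac{2\Delta}{M\eta}+\frac{2\gamma\eta\sigma^2}{\widehat B}+\frac{\Gamma\sigma^2}{N_{\rm eff}} .
$$

Assumption 1 implies $\|\nabla F_P(\mathbf w^0)\|\le\rho$.

**Step 1: the finite set.** Choose $t\in(0,1)$ so small that

$$
4\rho\sigma\sqrt{t/(1-t)}+\rho^2Nt\le\sigma^2/N .
$$

The set $\mathcal P$ lies in a product of finite simplices, so it is totally bounded. Choose a finite $\mathcal P_0\subseteq\mathcal P$ such that each $P\in\mathcal P$ has some $P'\in\mathcal P_0$ with $\mathrm{TV}(P_k,P_k')\le t$ for all $k$.

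For such a pair, there is a distribution $C_k$ with $(1-t)C_k\le P_k$ and $(1-t)C_k\le P_k'$. Write $P_k=(1-t)C_k+tC_k'$. At any $\mathbf w$, the law of total variance gives

$$
t(1-t)\big\|\mathbb E_{C_k}\nabla f-\mathbb E_{C_k'}\nabla f\big\|^2\le\sigma^2 .
$$

The mean gradients under $C_k$ and $P_k$ thus differ by at most $\sigma\sqrt{t/(1-t)}$. The same holds for $P_k'$. Hence $|\psi_P^2-\psi_{P'}^2|\le4\rho\sigma\sqrt{t/(1-t)}$ everywhere.

The laws of all records under $P$ and $P'$ differ by at most $Nt$ in total variation. For every procedure, it follows that

$$
\mathbb E_P\,\psi_P(\widetilde{\mathbf w})^2\le\mathbb E_{P'}\,\psi_{P'}(\widetilde{\mathbf w})^2+\sigma^2/N . \tag{15}
$$

**Step 2: a fixed prior.** Fix $\mu$ on $\mathcal P_0$. Consider first the ideal experiment in which the server uses $W_*$ in place of $W_*'$, and condition on $(Z_L,W_*)$.

The function $\widehat F=\mathbb E_\nu F_P$ is $\gamma$-smooth and satisfies $\widehat F(\mathbf w^0)-\inf\widehat F\le\Delta$. The generated gradient is unbiased for $\nabla\widehat F$. By Lemma 2, its variance is at most
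$$\sum_k\frac{2\sigma^2p_k^2}{\lceil p_k\widehat B\rceil}\le\frac{2\sigma^2}{\widehat B}.$$
Since $\eta\le1/\gamma$, smoothness gives

$$
\mathbb E\widehat F(\mathbf w^{j+1})\le\mathbb E\widehat F(\mathbf w^j)-\frac\eta2\mathbb E\|\nabla\widehat F(\mathbf w^j)\|^2+\frac{\gamma\eta^2\sigma^2}{\widehat B}.
$$

Summing over $j$ bounds $\mathbb E\|\nabla\widehat F(\widetilde{\mathbf w})\|^2$ by the first two terms of $U$. Under our conditioning, $\widetilde{\mathbf w}$ is independent of $P$, and $\nabla\widehat F$ is the mean of $\nabla F_P$. By (3),

$$
\mathbb E_{\rm ideal}\|\nabla F_P(\widetilde{\mathbf w})\|^2=\mathbb E_{\rm ideal}\|\nabla\widehat F(\widetilde{\mathbf w})\|^2+\mathbb E_{\rm ideal}\|\nabla F_P(\widetilde{\mathbf w})-\nabla\widehat F(\widetilde{\mathbf w})\|^2\le U .
$$

The divergence of $\mathrm{Law}(P,Z_L,W_*)$ from $\mathrm{Law}(P,Z_L,W_*')$ is exactly $I(P;W_*|Z_L)$. Both experiments then produce $\widetilde{\mathbf w}$ by the same kernel. Using $\psi_P\le\rho$, Minkowski's inequality and (6),

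$$
\big(\mathbb E_{\rm actual}\,\psi_P(\widetilde{\mathbf w})^2\big)^{1/2}\le\sqrt U+\rho\sqrt{I(P;W_*|Z_L)} .
$$

Lemma 2 and the choice of $L$ give $\rho^2I(P;W_*|Z_L)\le3\sigma^2/(2N)$. Thus

$$
\mathbb E_{P\sim\mu}\,\mathbb E_P\,\psi_P(\widetilde{\mathbf w})^2\le2U+3\sigma^2/N . \tag{16}
$$

**Step 3: removing the prior.** This is the usual minimax argument. For each $\mu$, let $\mathbf r^\mu\in\mathbb R^{\mathcal P_0}$ have coordinates $\mathbb E_P\psi_P(\widetilde{\mathbf w})^2$ for the procedure built from $\mu$. We claim that the convex hull of these vectors meets the open convex set

$$
\{\mathbf r:\ r_P<2U+4\sigma^2/N\ \text{ for all }P\in\mathcal P_0\}.
$$

Otherwise, a hyperplane separates the two sets. Its normal can be taken nonnegative, because the displayed set is unbounded below in each coordinate. Normalize it to a prior $\mu_0$. Then $\langle\mu_0,\mathbf r^{\mu_0}\rangle\ge2U+4\sigma^2/N$, contradicting (16).

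Some finite convex combination of the $\mathbf r^\mu$ therefore lies in the displayed set. The design step draws $\mu$ with the weights of this combination. By (15),

$$
\mathbb E_P\,\psi_P(\widetilde{\mathbf w})^2\le2U+5\sigma^2/N\qquad\text{for every }P\in\mathcal P . \tag{17}
$$

**Step 4: validation.** Let $\epsilon_1,\epsilon_2$ be the norms of the errors in the two validation estimates. For fixed $P$, the batch $S_{L+1}$ is independent of $\widetilde{\mathbf w}$. Hence
$$\mathbb E\epsilon_i^2\le\sigma^2\sum_k\frac{p_k^2}{n_k}\le\frac{2(L+1)\sigma^2}{N_{\rm eff}}.$$
The selection rule and the triangle inequality give

$$
\|\nabla F_P(\widehat{\mathbf w})\|\le\min\{\|\nabla F_P(\widetilde{\mathbf w})\|,\|\nabla F_P(\mathbf w^0)\|\}+\epsilon_1+\epsilon_2\le\psi_P(\widetilde{\mathbf w})+\epsilon_1+\epsilon_2 .
$$

Using (17) and $N_{\rm eff}\le N$,

$$
\mathbb E\|\nabla F_P(\widehat{\mathbf w})\|^2\le4U+\big(10+16(L+1)\big)\frac{\sigma^2}{N_{\rm eff}}\le4U+\frac{\Gamma\sigma^2}{N_{\rm eff}} .
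$$

This is (4). Under the stated choices of $\eta$, $M$ and $\widehat B$, its first two terms sum to at most $16\sigma^2/N\le\Gamma\sigma^2/N_{\rm eff}$, which gives (5). ∎

### E. Proof of Proposition 1

Take $\mathcal A=\{\pm1\}$, uniform $Q_k$, $d=1$, $w^0=0$, and $f(w;a)=\gamma w^2/2-\sigma aw$. Let $P_k^\pm$ have mean $\pm\theta_k$, where $\theta_k=p_k\sqrt{N_{\rm eff}}/(4N_k)$. Then

$$
\sum_kN_k\theta_k^2=\frac1{16},\qquad \theta:=\sum_kp_k\theta_k=\frac1{4\sqrt{N_{\rm eff}}} .
$$

In particular, $\theta_k\le1/4$. Both instances are $\gamma$-smooth, have variance at most $\sigma^2$, and satisfy Assumption 3. Their initial gap is $\sigma^2\theta^2/(2\gamma)\le\Delta$.

The KL divergence between the two laws of the records is
$$\sum_kN_k\theta_k\ln\frac{1+\theta_k}{1-\theta_k}\le3\sum_kN_k\theta_k^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/3$.

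At any $w$, the two squared gradients sum to
$$(\gamma w-\sigma\theta)^2+(\gamma w+\sigma\theta)^2\ge2\sigma^2\theta^2.$$
Integrating over the common part of the two laws shows that one of the two risks is at least $\frac23\sigma^2\theta^2=\sigma^2/(24N_{\rm eff})$. ∎

## References

- Ahlswede, R.; and Gács, P. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*.
- Anantharam, V.; Gohari, A.; Kamath, S.; and Nair, C. 2013. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
- Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Austin, T. 2018. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*.
- Bassily, R.; Nissim, K.; Smith, A.; Steinke, T.; Stemmer, U.; and Ullman, J. 2016. Algorithmic stability for adaptive data analysis. *STOC*.
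- Bu, Y.; Zou, S.; and Veeravalli, V. V. 2020. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*.
- Cheng, J.; Liao, Y.; Xu, H.; Xu, Y.; and Xie, Z. 2026. CoASFL: Coupled consistency optimization for asynchronous split federated learning. arXiv:2610.26992.
- Cutkosky, A.; and Orabona, F. 2019. Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*.
- Elder, S. 2016. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
- Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Foster, D. J.; Sekhari, A.; Shamir, O.; Srebro, N.; Sridharan, K.; and Woodworth, B. 2019. The complexity of making the gradient small in stochastic convex optimization. *COLT*.
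- Hardt, M.; and Rothblum, G. N. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Luo, M.; Chen, F.; Hu, D.; Zhang, Y.; Liang, J.; and Feng, J. 2021. No fear of heterogeneity: Classifier calibration for federated learning with non-IID data. *NeurIPS*.
- Lyu, X.; and Talwar, K. 2024. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
- Maranjyan, A.; and Richtárik, P. 2025. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860.
- Mei, S.; Bai, Y.; and Montanari, A. 2018. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*.
- Nguyen, J.; Malik, K.; Zhan, H.; Yousefpour, A.; Rabbat, M.; Malek, M.; and Huba, D. 2022. Federated learning with buffered asynchronous aggregation. *AISTATS*.
- Russo, D.; and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.
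- Thapa, C.; Chamikara, M. A. P.; Camtepe, S.; and Sun, L. 2022. SplitFed: When federated learning meets split learning. *AAAI*.
- Tishby, N.; Pereira, F. C.; and Bialek, W. 1999. The information bottleneck method. *Allerton Conference*.
- Tovmasyan, Z.; Maranjyan, A.; and Richtárik, P. 2026. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871.
- Tyurin, A.; and Richtárik, P. 2023. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*.
- Witsenhausen, H. S.; and Wyner, A. D. 1975. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*.
- Xie, Y.; Lyu, C.; and Huang, J. 2026. BESplit: Bias-compensated split federated learning with evidential aggregation. arXiv:2605.17508.
- Xu, A.; and Raginsky, M. 2017. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
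- Yang, J.; and Liu, Y. 2024. GAS: Generative activation-aided asynchronous split federated learning. arXiv:2409.01251.
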